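# MINIMUM CERTIFIED EXPLORATION FROM ONE INVERSE-GAP IDENTITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the main guarantees of MinCE, a contextual bandit algorithm that minimizes exploration subject to a one-step regret certificate. These guarantees are its first-order regret bound, the existence of a least certified allocation, and the finite computation of that allocation. The proof rests on one identity: the smallest probability that the certificate permits for an action equals an inverse-gap weight times a nonincreasing factor below one. Feasibility, contraction, and the stopping rule then reduce to estimates on a rational function, and no per-round regret inequality is imported. The algorithm and assumptions are unchanged, and every constant is matched or improved.

## 1 INTRODUCTION

Regression-oracle algorithms for contextual bandits turn predicted losses into sampling probabilities, usually by inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020; Foster & Krishnamurthy, 2021). Their regret is controlled by an inequality that holds separately in each round. The paper *Minimum Certified Exploration for Contextual Bandits* (Anonymous, 2026), cited below as MCE, calls an allocation certified if it satisfies such an inequality. Its algorithm, MinCE, starts from the FastCB allocation and removes exploration in successive sweeps. MCE proves that MinCE has first-order regret (Theorem 2), that one certified allocation minimizes all nongreedy probabilities (Theorem 4), and that a few sweeps approximate it (Theorem 5). The regret theorem depends on the other two, so we prove all three.

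The existing proof has two substantial parts. The first certifies the starting allocation. It imports the per-round inequality of Foster & Krishnamurthy (2021) and makes it strict by a divergence comparison and a compactness argument. The second analyzes an implicitly defined threshold $H_a(z)$, the probability that action $a$ needs in order to meet a level $z$, through separate arguments for convexity, contraction, and sensitivity. The recent per-round analysis of Yin et al. (2026) could be adapted to shorten the first part, but it would leave the second in place.

We obtain both parts from the factorization

$$
H_a(z)=K_a(z)\,\frac{z}{w_a-14\gamma z},\qquad 0<K_a<1,\qquad K_a\text{ nonincreasing}.
$$

Here $\gamma$ is the exploration parameter and $w_a$ is a slightly tilted prediction. The value, derivative, and logarithmic derivative of $H_a$ are therefore at most those of an explicit fraction. These three comparisons give feasibility, contraction, and the stopping rule, respectively.

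This paper makes three contributions.

1. **One scalar identity** (Lemmas 2 and 3). The factorization and three elementary estimates replace MCE's Proposition 7, its Lemmas 10, 12, 13, and 15, the rate calculation in its Theorem 11, and the imported FastCB theorem.
2. **The guarantees at full strength** (Theorems 4–6). We treat the finite algorithm with its original stopping rule, under adaptive contexts, and obtain the original regret constants.
3. **Sharper allocation bounds** (Theorems 5 and 6). Each least nongreedy probability is below $1/14$ of the FastCB probability, and the contraction bound improves from $1/112$ to $1/224$.

Appendix A identifies the steps that we retain from earlier work.

## 2 PROBLEM SETTING

There are $A\ge2$ actions, a horizon $T$, and a class $\mathcal F$ of functions from context–action pairs to $[0,1]$. In round $t$ the learner sees a context $x_t$ and obtains predictions $\widehat y_t\in(0,1)^A$ from an oracle. It draws $a_t$ from a distribution $p_t$ in the simplex $\Delta_A$, observes the loss $\ell_t(a_t)\in[0,1]$, and passes this example to the oracle. Contexts and loss distributions may depend on the past. Let $\mathcal H_t$ contain the history, $x_t$, $\widehat y_t$, and $p_t$. Given $\mathcal H_t$, the draw $a_t$ is independent of $\ell_t$.

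**Assumption 1 (Realizability).** *Some $f^*\in\mathcal F$ satisfies $\mathbb E[\ell_t(a)\mid\mathcal H_t]=f^*(x_t,a)=:f^*_{t,a}$ for all $t$ and $a$.*

Write $\ell_{\log}(u,v)=-v\log u-(1-v)\log(1-u)$, with $0\log0=0$, and let $\mathrm{KL}$ denote the Bernoulli relative entropy.

**Assumption 2 (Log-loss oracle).** *For a known number $\mathrm{Reg}_{\mathrm{KL}}(T)$, the following holds pathwise or in expectation:*

$$
\sum_{t=1}^T\ell_{\log}(\widehat y_{t,a_t},\ell_t(a_t))-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_{\log}(f(x_t,a_t),\ell_t(a_t))\le \mathrm{Reg}_{\mathrm{KL}}(T).
$$

With $\pi^*(x)$ the first minimizer of $f^*(x,\cdot)$, the regret and the optimal loss are

$$
\mathrm{Reg}_{\mathrm{CB}}(T)=\sum_{t=1}^T\big[\ell_t(a_t)-\ell_t(\pi^*(x_t))\big],\qquad L_T^*=\sum_{t=1}^T\min_a f^*_{t,a}.
$$

## 3 THE ALGORITHM: MinCE

This section recalls MCE's construction. Fix a round and drop its index. Let $y$ be the prediction vector, $b$ its first minimizer (the greedy action), and $h=y_b$. Throughout,

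$$
\gamma\ge10A,\qquad \rho=\frac{5A}{\gamma}\le\frac12,\qquad c=14\gamma,\qquad r=\frac{1-\rho}{c}.
$$

**Reference allocation.** The starting point is the FastCB distribution

$$
q_a=\frac{h}{Ah+\gamma(y_a-h)}\quad(a\ne b),\qquad q_b=1-\sum_{a\ne b}q_a\ge\frac1A. \tag{1}
$$

**The certificate.** An allocation $p\in\Delta_A$ is *certified* if $C(p)\le0$, where

$$
C(p)=\sup_{f\in[0,1]^A}\Big\{(1-\rho)\,p^\top f-\min_a f_a-c\sum_a p_a\,\mathrm{KL}(f_a\|y_a)\Big\}. \tag{2}
$$

The algorithm works with the quantities

$$
U_a=\log(1-y_a+y_ae^r),\qquad w_a=y_ae^{r-U_a},\qquad D_a(s)=s\Big[U_a-\log\big(1-y_a+y_ae^{r-1/(cs)}\big)\Big],
$$

where $D_a(0)=0$. Note that $0<U_b\le U_a<r$ and $y_a<w_a<1$. The *level* of an allocation $p$ is

$$
p^\top U=U_b+\sum_{a\ne b}(U_a-U_b)\,p_a, \tag{3}
$$

which is nondecreasing in each nongreedy probability. We write

$$
H_a=D_a^{-1},\qquad \psi_a(z)=\frac{z}{w_a-cz}.
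$$

Lemma 2 shows that the inverse exists.

**Computing the allocation.** Set $\tau=1/(16T)$ and $\lambda=(A-1)/(112A)$. In each round, MinCE samples from the output of the following routine.

> **Algorithm 1** CertifiedAllocation (MCE, Algorithm 2)
>
> Start with $p=q$ and $\underline z=U_b$, and repeat this sweep.
>
> 1. Set $\overline z=p^\top U$. For each $a\ne b$, find a bracket $\underline u_a\le H_a(\overline z)\le\overline u_a\le p_a$ with $\overline u_a\le(1+\tau)\underline u_a$.
> 2. Set $g=U_b+\sum_{a\ne b}(U_a-U_b)\underline u_a$ and update $\underline z\leftarrow\max\{\underline z,\ (g-\lambda\overline z)/(1-\lambda)\}$.
> 3. Set $p'_a=\overline u_a$ for $a\ne b$, and give the remaining mass to $b$.
> 4. Set $\underline s_a=\underline u_a\,\psi_a(\underline z)/\psi_a(\overline z)$ for $a\ne b$. If $\overline u_a\le(1+1/T)\underline s_a$ for all $a\ne b$, return $p'$. Otherwise set $p\leftarrow p'$.

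The results below hold for any method of finding the brackets. Appendix D.2 checks both bisection and MCE's Newton subroutine.

## 4 THEORETICAL GUARANTEES

Section 4.1 reduces the certificate to the fractions $\psi_a$. Sections 4.2–4.4 state the three guarantees that follow. All proofs are in Appendices B–D.

### 4.1 Certified thresholds are inverse gaps

We begin with MCE's evaluation of the supremum in (2).

**Lemma 1 (Closed form).** *For every $p\in\Delta_A$, we have $C(p)=c\,[\,p^\top U-\min_aD_a(p_a)\,]$. Thus $p$ is certified exactly when*

$$
D_a(p_a)\ge p^\top U\qquad\text{for all }a. \tag{4}
$$

The next lemma is the central step.

**Lemma 2 (Inverse-gap identity).** *Each $D_a$ is an increasing bijection from $[0,\infty)$ onto $[0,w_a/c)$. On $(0,w_a/c)$ its inverse is smooth and equals $K_a\psi_a$, where $K_a$ is nonincreasing with values in $(0,1)$. For $0<l\le z<w_a/c$,*

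$$
H_a(z)<\psi_a(z),\qquad 0<H_a'(z)\le\psi_a'(z),\qquad H_a(z)\,\frac{\psi_a(l)}{\psi_a(z)}\le H_a(l). \tag{5}
$$

It remains to estimate $\psi_a$ at the levels that the algorithm visits. Put

$$
z^q=q^\top U,\qquad I=[U_b,z^q],\qquad W=AU_b/\gamma.
$$

**Lemma 3 (Three rational estimates).** *The interval $I$ has length at most $W$. For every action $a$ and every $z\in I$, we have $cz<w_a$ and*

$$
\text{(a)}\ \ \psi_a(z)\le\frac{q_a}{14},\qquad
\text{(b)}\ \ (U_a-U_b)\,\psi_a'(z)\le\frac1{224A},\qquad
\text{(c)}\ \ (\log\psi_a)'(z)\le\frac1{4W}.
$$

By (5) and part (a), $H_a(z^q)<q_a$ for every action, that is, $z^q<D_a(q_a)$. Lemma 1 therefore gives

$$
C(q)<0. \tag{6}
$$

This is the strict one-step inequality for FastCB, which here needs no argument of its own.

### 4.2 MinCE attains the first-order regret bound

**Theorem 4 (Regret; MCE Theorem 2).** *Suppose Assumptions 1 and 2 hold. For every fixed $\gamma\ge10A$, MinCE run in exact real arithmetic satisfies*

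$$
\mathbb E[\mathrm{Reg}_{\mathrm{CB}}(T)]\le\frac{(5A/\gamma)\,\mathbb EL_T^*+14\gamma\,\mathrm{Reg}_{\mathrm{KL}}(T)}{1-5A/\gamma}. \tag{7}
$$

*If $\mathrm{Reg}_{\mathrm{KL}}(T)>0$, $\bar L\ge\mathbb EL_T^*$, and $\gamma=\max\big\{10A,\sqrt{A\bar L/(3\,\mathrm{Reg}_{\mathrm{KL}}(T))}\big\}$, then*

$$
\mathbb E[\mathrm{Reg}_{\mathrm{CB}}(T)]\le10\sqrt3\,\sqrt{A\bar L\,\mathrm{Reg}_{\mathrm{KL}}(T)}+280A\,\mathrm{Reg}_{\mathrm{KL}}(T). \tag{8}
$$

Summing the certificate over rounds is routine. The work lies in showing that Algorithm 1 is well defined, halts, and returns a certified allocation, which the next two theorems establish.

### 4.3 The certified set has a least element

By (3), the allocation with nongreedy probabilities $H_a(z)$ has level

$$
G(z)=U_b+\sum_{a\ne b}(U_a-U_b)H_a(z).
$$

Combining (5) with Lemma 3(b) gives

$$
0\le G'(z)\le\frac{A-1}{224A}=\frac\lambda2\qquad(z\in I). \tag{9}
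$$

**Theorem 5 (Least certified allocation; strengthens MCE Theorem 4).** *The map $G$ has exactly one fixed point $z^\star$ in $I$. Let $p^{\mathrm{opt}}_a=H_a(z^\star)$ for $a\ne b$, with the remaining mass on $b$. Then $p^{\mathrm{opt}}$ is a certified allocation, and every certified $p$ satisfies*

$$
p^\top U\ge z^\star,\qquad p_a\ge p_a^{\mathrm{opt}}\quad(a\ne b).
$$

*Hence $p^{\mathrm{opt}}$ is the only certified minimizer of $1-p_b$, or of any other positively weighted sum of nongreedy probabilities. Moreover, $p^{\mathrm{opt}}_a<q_a/14$ for all $a\ne b$.*

The corresponding comparison in MCE is $p_a^{\mathrm{opt}}<q_a$. The factor $14$ holds at every prediction vector.

### 4.4 A few sweeps reach the least element

**Theorem 6 (Finite computation; strengthens MCE Theorem 5).** *In exact real arithmetic, Algorithm 1 halts within $1+\lceil\log_{224}T\rceil$ sweeps. All of its allocations are certified, and its output $p$ satisfies*

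$$
p_a^{\mathrm{opt}}\le p_a\le\min\{q_a,\ (1+1/T)\,p_a^{\mathrm{opt}}\}\qquad(a\ne b). \tag{10}
$$

A sweep requires $A-1$ brackets and no oracle call. MCE proves $G'\le\lambda$ in place of (9), and its sweep bound has logarithm base $100$.

## 5 CONCLUSION

The thresholds that define minimum certified exploration are inverse-gap weights, up to a monotone factor below one. This fact certifies the FastCB allocation, makes the sweep a contraction, and justifies the stopping rule. The regret bound and the least-element theorem then follow from short order and summation arguments.

## A RELATED WORK AND LIMITATIONS

**The original analysis.** The certificate, its closed form, the algorithm, and the three guarantees are due to MCE. We also keep its level comparison for minimality, its sweep invariant and error recursion, the quadratic inequality behind Lemma 3(b), and its summation over rounds. All are proved again below. The level comparison is an instance of the least-fixed-point principle for monotone maps (Tarski, 1955).

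The monotonicity of $H_a/\psi_a$ is equivalent to the sensitivity inequality in MCE's Lemmas 13 and 15. There it is derived from log-concavity and the logarithmic-mean inequality, after feasibility and contraction have been established by other means. Our observation is that the ratio is also below one. Proving the monotonicity first therefore makes those other arguments unnecessary, as the table shows.

| Required fact | Argument in MCE | Argument here |
|---|---|---|
| $C(q)<0$ | FastCB theorem, Taylor comparison, compactness | $H_a<\psi_a\le q_a/14$ |
| $G$ contracts | $D_a'$ written as a KL divergence and bounded below | $H_a'\le\psi_a'$ |
| Unique fixed point | Concavity of $D_a$, secant slopes, a separate tied case | $G'<1$ |
| Valid stopping rule | Log-concavity, mean inequality, integration | $H_a/\psi_a$ nonincreasing |

**Per-round inequalities.** Foster & Krishnamurthy (2021) introduced the allocation (1), its per-round inequality, and the first-order reduction to log-loss regression. The bound on $q^\top y$ used below is standard in that line of work. Yin et al. (2026, Lemmas 8–12) give a short proof of a per-round inequality for a smoothed variant of FastCB, by splitting regret into three terms and using a Hellinger-type penalty. Their loss underestimator has the same rational shape as the bound $cD_a(s)\ge y_a\,cs/(1+cs)$ implied by Lemma 2, and it is the closest precedent for our feasibility step. That argument concerns one prescribed allocation and does not control how the exact thresholds vary with the level.

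**Analytic certificates.** For squared loss, Zhang et al. (2023) eliminate the adversary's mean vector and obtain one constraint per action. Lemma 1 is MCE's Bernoulli counterpart, and it rests on the classical Gibbs variational formula.

**Limitations.** As in MCE, the guarantees assume exact arithmetic. We do not revisit its separate results on exploration laws, offline oracles, or the number of inner Newton steps. None of them is used here.

## B CERTIFICATE AND REGRET ANALYSIS

### B.1 The closed form

*Proof of Lemma 1.* For $v\in(0,1)$ and $\theta\in\mathbb R$, let $Z=1-v+ve^\theta$. Expanding the logarithms gives

$$
\theta u-\mathrm{KL}(u\|v)=\log Z-\mathrm{KL}(u\,\|\,ve^\theta/Z),
$$

so the maximum of the left side over $u\in[0,1]$ is $\log Z$.

Replace $\min_af_a$ in (2) by $f_j$ for a fixed $j$. The maximization then separates over coordinates. Since $1-\rho=cr$, a coordinate $a\ne j$ contributes $cp_aU_a$, by the case $\theta=r$. Coordinate $j$ contributes $cp_jU_j-cD_j(p_j)$, by the case $\theta=r-1/(cp_j)$. This value is also correct when $p_j=0$, since $\max_{f_j}(-f_j)=0$. Sum the contributions and maximize over $j$. □

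### B.2 The inverse-gap identity

*Proof of Lemma 2.* Drop the index $a$. For $x>0$, define

$$
\phi(x)=-\log(1-w+we^{-x}),\qquad k(x)=\frac{w}{\phi(x)}-\frac1x.
$$

Since $1-w=(1-y)e^{-U}$, we have $D(s)=s\,\phi(1/(cs))$ for $s>0$. Equivalently,

$$
\frac{w}{D(s)}=c+\frac{k(1/(cs))}{s}. \tag{11}
$$

We claim that $k$ is nondecreasing with values in $(0,1)$. Strict convexity of the exponential gives $0<\phi(x)<wx$, so $k>0$. From $1-e^{-\phi}=w(1-e^{-x})$ we obtain

$$
w\phi'=w^2e^{\phi-x}=\left(\frac{\sinh(\phi/2)}{\sinh(x/2)}\right)^2\le\left(\frac{\phi}{x}\right)^2,
$$

because $\phi<x$ and $\sinh(t)/t$ increases on $(0,\infty)$. Hence $k'=1/x^2-w\phi'/\phi^2\ge0$. Finally, $k(x)\to w/(-\log(1-w))<1$ as $x\to\infty$, which proves the claim.

The right side of (11) thus has negative derivative in $s$ and decreases from $\infty$ to $c$. So $D$ is the asserted bijection, and its inverse $H$ is smooth with $H'>0$. Solving (11) for $s$ at $D(s)=z$ gives

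$$
H(z)=K(z)\,\psi(z),\qquad K(z)=k\big(1/(cH(z))\big).
$$

By the claim, $K$ is nonincreasing with values in $(0,1)$. This gives the first and third inequalities in (5). The second follows from $H'=K'\psi+K\psi'\le\psi'$. □

### B.3 The rational estimates

*Proof of Lemma 3.* We first bound the reference level. By (1), $q_a(y_a-h)\le h/\gamma$ for $a\ne b$, so $q^\top y\le h(1+(A-1)/\gamma)$. The function $v\mapsto\log(1+(e^r-1)v)$ is concave and vanishes at zero, so $U_a\le U_b\,y_a/h$. Therefore

$$
z^q\le U_b\Big(1+\frac{A-1}{\gamma}\Big)\le U_b+W.
$$

Also $U_b\le h(e^r-1)\le hr/(1-r)$ and $r\le1/\gamma$, which give $cU_b\le h(\gamma-5A)/(\gamma-1)$. With $\delta=4A/\gamma$, we conclude that every $z\in I$ satisfies

$$
cz\le\frac h\gamma\,(\gamma-5A)\Big(1+\frac{A}{\gamma-1}\Big)\le(1-\delta)h. \tag{12}
$$

Since $w_a\ge y_a$, it follows that $w_a-cz\ge m_a:=y_a-h+\delta h>0$.

(a) Using (1), including $q_b\ge1/A$ when $a=b$,

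$$
\psi_a(z)\le\frac{h}{c\,m_a}=\frac1{14}\cdot\frac{h}{4Ah+\gamma(y_a-h)}\le\frac{q_a}{14}.
$$

(b) By (12),

$$
\psi_a'(z)=\frac1{w_a-cz}+\frac{cz}{(w_a-cz)^2}\le\frac{y_a}{m_a^2},\qquad
U_a-U_b\le\frac{U_b}{h}(y_a-h)\le\frac{(1-\delta)(y_a-h)}{c}.
$$

Since $m_a=(1-\delta)(y_a-h)+\delta y_a$, the AM–GM inequality gives $m_a^2\ge4\delta(1-\delta)(y_a-h)y_a$. The product of the two bounds is thus at most $1/(4\delta c)=1/(224A)$.

(c) By (12), $cz\le(1-\delta)w_a$. Hence

$$
(\log\psi_a)'(z)=\frac{w_a}{z(w_a-cz)}\le\frac1{\delta U_b}=\frac1{4W}.\qquad\square
$$

### B.4 Regret and the choice of $\gamma$

This subsection uses Theorem 6. Its proof in Appendices C and D relies only on Lemmas 1–3.

*Proof of Theorem 4.* Write $R=\mathbb E[\mathrm{Reg}_{\mathrm{CB}}(T)]$, $L=\mathbb EL_T^*$, and $B=\mathrm{Reg}_{\mathrm{KL}}(T)$. Log loss is affine in the outcome. Given $(\mathcal H_t,a_t)$, the oracle's excess log loss over $f^*$ therefore has mean $\mathrm{KL}(f^*_{t,a_t}\|\widehat y_{t,a_t})$. Assumption 2 yields

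$$
\mathbb E\sum_{t,a}p_{t,a}\,\mathrm{KL}(f^*_{t,a}\|\widehat y_{t,a})\le B.
$$

By Theorem 6, each $p_t$ is certified. Take $f=f_t^*$ in (2), sum over $t$, and take expectations. The result is $(1-\rho)(L+R)-L\le cB$, which is (7).

For (8), let $\gamma_0=\sqrt{A\bar L/(3B)}\le\gamma$. The desired bound reads $R/B\le30\gamma_0+280A$. Since $5AL/\gamma\le15B\gamma_0$, inequality (7) gives

$$
\frac RB\le\frac{15\gamma_0+14\gamma}{1-\rho}.
$$

If $\gamma=10A$, the right side equals $30\gamma_0+280A$. Otherwise $\gamma=\gamma_0$, and it equals

$$
\frac{29\gamma}{1-\rho}\le(30+56\rho)\gamma=30\gamma_0+280A,
$$

because $(30+56\rho)(1-\rho)-29=(1-2\rho)(1+28\rho)\ge0$. □

## C THE LEAST CERTIFIED ALLOCATION

*Proof of Theorem 5.* By (5) and Lemma 3(a), $H_a<q_a/14$ on $I$ for every action. Hence $G(z^q)\le z^q$ by (3), while $G(U_b)\ge U_b$. By (9), $G(z)-z$ is continuous and strictly decreasing, so it has exactly one zero $z^\star$ in $I$.

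We have $0<p^{\mathrm{opt}}_a<q_a/14$ for $a\ne b$, and therefore $p_b^{\mathrm{opt}}>q_b>H_b(z^\star)$. Thus $p^{\mathrm{opt}}$ is a distribution with $D_a(p^{\mathrm{opt}}_a)\ge z^\star$ for all $a$. Its level is $G(z^\star)=z^\star$, so it is certified by (4).

Let $p$ be certified, with level $z\ge U_b$. If $z<z^\star$, then $z\in I$ and (4) gives $p_a\ge H_a(z)$ for all $a$. Equation (3) then gives $z\ge G(z)>z$, a contradiction. So $z\ge z^\star$, and (4) gives $p_a\ge H_a(z^\star)=p_a^{\mathrm{opt}}$ for $a\ne b$. If $p\ne p^{\mathrm{opt}}$, at least one of these inequalities is strict, which proves the uniqueness statement. □

## D FINITE COMPUTATION OF THE ALLOCATION

### D.1 Feasibility, accuracy, and termination

*Proof of Theorem 6.* **Feasibility.** We show that each sweep preserves the conditions

$$
p\text{ is certified},\qquad p_a\le q_a\ \ (a\ne b),\qquad U_b\le\underline z\le z^\star.
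$$

They hold initially by (6). When they hold, Theorem 5 and (3) give $z^\star\le\overline z\le z^q$. By (4), $H_a(\overline z)\le p_a$ for all $a$, so the brackets exist.

Step 3 only moves mass to $b$. Hence $p'_a\le q_a$ for $a\ne b$, and the level $z'$ of $p'$ is at most $\overline z$. Every coordinate still satisfies $p'_a\ge H_a(\overline z)$, so $p'$ is certified by (4). Finally, (9) gives

$$
g\le G(\overline z)\le z^\star+\tfrac\lambda2(\overline z-z^\star)\le(1-\lambda)z^\star+\lambda\overline z, \tag{13}
$$

so step 2 keeps $\underline z\le z^\star$.

**Accuracy.** The third inequality in (5) gives $\underline s_a\le H_a(\underline z)\le p_a^{\mathrm{opt}}$. An allocation that passes the test in step 4 therefore satisfies the upper bound in (10). The lower bound is Theorem 5.

**Termination.** The bracket widths give

$$
0\le z'-g\le\tau(g-U_b)\le\tau W. \tag{14}
$$

By (13) and (14), $z'-z^\star\le(\overline z-z^\star)/224+\tau W$. Initially $\overline z-z^\star\le W$. Let $n=\lceil\log_{224}T\rceil$, so that $224^{-n}\le16\tau$. If sweep $n+1$ is reached, then in that sweep

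$$
\overline z-z^\star\le224^{-n}W+2\tau W\le18\tau W.
$$

Since $p'$ is certified, $z'\ge z^\star$, and (14) gives $g\ge z^\star-\tau W$. After step 2, therefore,

$$
\overline z-\underline z\le\frac{\overline z-g}{1-\lambda}\le\frac{19\tau W}{1-\lambda}\le20\tau W.
$$

Lemma 3(c) and $\tau\le1/16$ now yield

$$
\frac{\overline u_a}{\underline s_a}\le(1+\tau)\frac{\psi_a(\overline z)}{\psi_a(\underline z)}\le(1+\tau)e^{5\tau}\le e^{6\tau}\le1+16\tau=1+\frac1T,
$$

and the routine stops. □

### D.2 Finding the brackets

Since $0<H_a(\overline z)\le p_a$, bisection on $[0,p_a]$ finds the bracket of step 1 in finitely many evaluations of $D_a$.

MCE's implementation (its Algorithm 3) also encloses $H_a(z)$ in an interval and moves endpoints to trial points $s$ according to the sign of $D_a(s)-z$. It takes Newton steps as trial points and uses four further bounds. For an earlier target $z_0\ge z$ and a point $s$ with $0<D_a(s)\le z$, these are

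$$
H_a(z)\ge\frac{z}{-\log(1-w_a)},\qquad H_a(z)\le\frac{z}{z_0}H_a(z_0),
$$

$$
H_a(z)\ge\frac{\psi_a(z)}{\psi_a(z_0)}H_a(z_0),\qquad H_a(z)\le\frac{\psi_a(z)}{\psi_a(D_a(s))}\,s.
$$

The first two hold because $D_a(s)/s=\phi(1/(cs))$ is decreasing in $s$ and is below $-\log(1-w_a)$. The last two are the third inequality in (5). The interval therefore always contains $H_a(z)>0$.

A midpoint safeguard makes each pass either halve the interval or reach relative width $\tau/4$, so the subroutine halts. It finally enlarges the upper endpoint by a factor of at most $1+\tau/4$, without exceeding $p_a$. Since $(1+\tau/4)^2\le1+\tau$, the result is a valid bracket. Theorems 4 and 6 thus apply to MinCE exactly as MCE specifies it.
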